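\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{\LARGE The Price of Blindness in\\ Compressive Spectrum Detection at Low SNR}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Compressive spectrum sensing (CSS) usually has to operate without knowing the sparsity or the noise variance. This paper determines how many measurements this ignorance costs, over all linear samplers and all receivers, when the task is to decide whether a sparse spectrum is occupied. The noise is white Gaussian and enters before sampling, the signal-to-noise ratio (SNR) $\gamma$ tends to zero, and the average SNR per occupied band is far above $\ln(1/\gamma)$. If the number of equally strong occupied bands is only known to lie in $[K_1,K_2]$, the least number of measurements has order $\min\{\Lambda\gamma^{-1}\ln(1/\gamma),\gamma^{-2}\}$, where $\Lambda\approx1+\ln(K_2/K_1)$. We find the leading constant in two regimes. When $\ln\Lambda=o(\ln(1/\gamma))$ and $K_2\to\infty$, unknown sparsity costs asymptotically the factor $\Lambda$, unknown variance is free, and the stopping statistic of blind orthogonal least squares is optimal behind a suitably weighted sampler. When $\Lambda\gamma\ln(1/\gamma)\to\infty$, unknown variance costs asymptotically the factor four. With adaptive sampling the order is $\min\{\Lambda/\gamma,\gamma^{-2}\}$, so adaptivity does not remove the price. Under a similar sparsity condition we also find the leading constant for locating one occupied band. For $K_1=1$ and $K_2\to\infty$, the results hold for arbitrary amplitudes.
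\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{} secondary user (SU) in cognitive radio must notice primary users (PUs) whose total power lies far below that of the wideband noise. Compressive spectrum sensing (CSS) attempts this from sub-Nyquist measurements. In practice the SU knows neither the number of occupied bands nor the noise variance, and uncertainty about the noise alone can defeat an energy detector \cite{TS}.

Blind algorithms address this difficulty. Chen \emph{et al.} \cite{Chen} stop orthogonal matching pursuit when the largest normalized correlation between the residual and the atoms is small. Lu, Xu, Wang and Tian \cite{Lu} develop such a rule for orthogonal least squares (OLS), give a sufficient signal-to-noise ratio (SNR), and observe in simulations that little is lost against informed OLS. Other schemes first estimate the sparsity order \cite{WTF,Lopes}. These works concern particular receivers and matrices. They leave open what \emph{every} blind scheme must lose against the best informed one.

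We answer this question for the first two decisions that a blind greedy algorithm takes: whether any PU is present, and which band to select first. Detection boundaries are known for the identity matrix \cite{DJ} and for random or weakly correlated matrices \cite{ITV,ACP}. Matrix design has been studied with the output SNR as criterion \cite{ZPC}, and with fresh noise in each measurement \cite{AC}. When the noise enters before sampling \cite{AE}, the closest converse that we know is due to Andoni \emph{et al.} \cite{ANPW}. It gives the order $\gamma^{-1}\ln(1/\gamma)$ for detecting a single occupied band at polynomially small SNR $\gamma$ with a nonadaptive matrix. Price and Woodruff \cite{PW} give corresponding lower bounds for recovery at known sparsity. To our knowledge, neither the leading constants nor the cost of unknown sparsity has been determined.

This paper proves matching upper and lower bounds at low SNR, for spectra whose occupied bands are on average well above the noise. The lower bounds cover every linear sampler and, for detection, every adaptive one. They show that an SU must pay separately for each scale of sparsity that it considers possible, until energy detection becomes cheaper. The total cost grows at most logarithmically with the sparsity. By contrast, it grows polynomially for equal-norm tight frames, which coherence-based design favors.

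Our samplers use known ideas: signed hashing \cite{CCF}, subsampling at many scales \cite{IW}, precision sampling \cite{AKO,JST} and successive refinement \cite{HCN}. The new parts are the converses and the constants. The converses combine a frame inequality with Lindeberg's replacement method and the likelihood truncation usual in sparse detection \cite{ITV}. Averaging over the scale of the sparsity also appears in group testing \cite{Bsh}.

Section II gives the notation and the model. Section III contains the limits and the proposed algorithm. Section IV compares the results, and Section V concludes. All proofs are in the appendices.

\section{Preliminaries}
\subsection{Notations}
$\D_i$ is the $i$-th column of $\D$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $t_+=\max(t,0)$. $Z$ and $\g$ denote a standard Gaussian scalar and vector, $Q(t)=\PP\{Z>t\}$, and ${\rm TV}$ is the total variation distance. We write $f\sim g$ if $f/g\to1$, and $f\asymp g$ if $f/g$ stays between positive constants. Constants may depend on the error probabilities and on other parameters declared fixed.

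\subsection{System Model}
In an orthonormal sparsifying basis, the SU receives $\x+\mathbf w\in\mathbb R^N$ with $\mathbf w\sim\cN(\mathbf0,\sigma^2\I)$, and observes
\begin{equation}
\y=\D(\x+\mathbf w),\qquad \D\in\mathbb R^{M\times N}.
\end{equation}
The matrix is arbitrary and may be random. It is independent of $(\x,\mathbf w)$ and known to the receiver. In \cite{Lu} the noise is added after sampling; the two models agree when $\D\D^T=\I$. In an \emph{adaptive} scheme, each row may also depend on the earlier measurements. Schemes are nonadaptive unless stated otherwise.

We consider two classes of spectra with ${\rm SNR}=\|\x\|^2/(N\sigma^2)\ge\gamma$.
\begin{itemize}
\item $\mathcal F(K_1,K_2)$: there are $K$ nonzero entries of equal magnitude, for some $K_1\le K\le K_2$.
\item $\mathcal G(K_2)$: there are at most $K_2$ nonzero entries, of arbitrary sizes. For this class we set $K_1=1$ and assume $K_2\to\infty$.
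\end{itemize}
The designer knows $N,\gamma,K_1,K_2$. Thus $\mathcal F(K,K)$ is the case of known sparsity. A \emph{calibrated} receiver also knows $\sigma$. An \emph{uncalibrated} one must meet its specification for all $\sigma$.

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. Let $M_{\rm det}$ be the least $M$ for which some scheme has false alarm probability at most $\alpha$ when $\x=\mathbf0$, and miss probability at most $\beta$ for each spectrum in the class. Let $M_{\rm ad}$ be the same quantity for adaptive schemes. Let $M_{\rm loc}$ be the least $M$ for which some scheme outputs an occupied band with probability at least $1-\beta$, for each spectrum in the class.

Put $\lambda=\ln(1/\gamma)$. The detection results concern sequences of problems with
\begin{equation}\label{A}
\gamma\to0,\qquad K_2\lambda=o(\gamma N).
\end{equation}
The second condition says that the average SNR per occupied band is far above $\lambda$.

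\section{Fundamental Limits and Proposed Sensing Algorithm}
\subsection{Theoretical Analysis for Arbitrary Samplers}
The measurements are a function of the projection of $\x+\mathbf w$ on the row space of $\D$. In the converses we may therefore assume that $\D$ has at most $M$ rows, which are orthonormal. Then $\sum_i\|\D_i\|^2\le M$. The first lemma controls the correlations between columns without any coherence assumption.

\begin{lemma}\label{frame}
Let $\D\D^T=\I$. For $i$ in a set of nonzero columns, let $h_i$ be an even function with $\E h_i(Z)=0$ and finite variance. Then
\[
\E\Big(\sum_ih_i\big(\D_i^T\g/\|\D_i\|\big)\Big)^2\le\sum_i\frac{\E h_i(Z)^2}{\|\D_i\|^2}.
\]
\end{lemma}
\begin{IEEEproof}See Appendix \ref{apA}.\end{IEEEproof}

The converses use $\sigma=1$ and the \emph{random $K$-spectrum}. Its support $S$ is a uniform $K$-subset, and its nonzero entries are $\pm a$ with independent fair signs, where $a^2=\gamma N/K$. An occupied band $i$ delivers the energy $\rho_i=a^2\|\D_i\|^2$. Fix $\varepsilon\in(0,1/4)$, let $\tau=2(1-2\varepsilon)\lambda\ge1$, and define the faint, intermediate and visible bands by
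\[
F=\{i:\rho_i\le1\},\qquad H=\{i:1<\rho_i\le\tau\},\qquad V=\{i:\rho_i>\tau\}.
\]
Set $\boldsymbol\Sigma=\sum_{F}\D_i\D_i^T$, $E_H=\sum_H\|\D_i\|^2$ and
\[
\Delta=\gamma^{\varepsilon/2}\sqrt{\gamma E_H}+2\gamma^{\varepsilon^2/4}\,\gamma E_H .
\]

\begin{lemma}\label{main}
Let $\D\D^T=\I$ and $K\le N/2$, and let $\y$ come from the random $K$-spectrum.

(a) For every measurable function $A$ with values in $[0,1]$,
\[
\big|\E[A(\y)\one\{S\cap V=\emptyset\}]-\PP\{S\cap V=\emptyset\}\,\E A(\g)\big|\le2\gamma\sqrt M+2\Delta .
\]

(b) The total variation distance between the law of $\y$ and $\cN(\mathbf0,\I+\gamma\boldsymbol\Sigma)$ is at most
\[
\frac{K|V|}N+2\Delta+2\gamma\Big(\sum_F\rho_i^2\|\D_i\|^2\Big)^{1/2}+2\gamma\Big(\frac KN\sum_F\|\D_i\|^4\Big)^{1/2}+\frac{4\gamma^2M}K .
\]
\end{lemma}
\begin{IEEEproof}See Appendix \ref{apB}.\end{IEEEproof}

\begin{remark}
When the error in (a) is small, detection requires that some PU occupy a visible band. A fraction of order $1/K$ of the bands must then be visible, and each uses about $\tau K/(\gamma N)$ of the budget $\sum_i\|\D_i\|^2\le M$. The cost is of order $\tau/\gamma$ whatever $K$ is, but it is incurred again at each scale of $K$.
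\end{remark}

To state the exact cost, define for $b\in(0,1)$
\begin{equation}
\Lambda=1+\sum_{k=K_1+1}^{K_2}\frac1k,\qquad
\Psi(b)=\sum_{k=1}^{K_2}\big(1-b^{1/\max(k,K_1)}\big),\qquad
\Xi(b)=\sum_{k=1}^{K_2}\big(1-b^{1/\max(k,K_1)}\big)\ln\frac Nk .
\end{equation}
We always have $(1-b)\Lambda\le\Psi(b)\le\Lambda\ln(1/b)$. If $K_2\to\infty$, then $\Psi(b)\sim\Lambda\ln(1/b)$ and $\Lambda\sim1+\ln(K_2/K_1)$. The four theorems below hold for both classes of spectra. Unless a distinction is made, they hold for both calibrated and uncalibrated receivers.

\begin{theorem}\label{T1}
Suppose that \eqref{A} holds and $\ln\Lambda=o(\lambda)$. Then
\[
M_{\rm det}\sim2\,\Psi\Big(\frac\beta{1-\alpha}\Big)\frac{\ln(1/\gamma)}\gamma .
\]
In particular, if $K_2\to\infty$,
\begin{equation}\label{price}
M_{\rm det}\sim2\Big(1+\ln\frac{K_2}{K_1}\Big)\ln\Big(\frac{1-\alpha}\beta\Big)\frac{\ln(1/\gamma)}\gamma .
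\end{equation}
\end{theorem}
\begin{IEEEproof}See Appendix \ref{apD}.\end{IEEEproof}

In \eqref{price}, unknown sparsity costs the factor $1+\ln(K_2/K_1)$, and unknown variance costs nothing to first order. The next theorem allows any range of $K$.

\begin{theorem}\label{T2}
Under \eqref{A}, $M_{\rm det}\asymp\min\{\Lambda\lambda/\gamma,\ \gamma^{-2}\}$. If moreover $\Lambda\gamma\lambda\to\infty$, then, with $z=Q^{-1}(\alpha)+Q^{-1}(\beta)$,
\[
M_{\rm det}\sim 2z^2/\gamma^2\quad\text{(calibrated)},\qquad M_{\rm det}\sim 8z^2/\gamma^2\quad\text{(uncalibrated)}.
\]
\end{theorem}
\begin{IEEEproof}See Appendix \ref{apE}.\end{IEEEproof}

One might hope to avoid the factor $\Lambda$ by learning $K$ first and then redesigning the sampler. No such strategy succeeds.

\begin{theorem}\label{T3}
Under \eqref{A}, $M_{\rm ad}\asymp\min\{\Lambda/\gamma,\ \gamma^{-2}\}$.
\end{theorem}
\begin{IEEEproof}See Appendix \ref{apF}.\end{IEEEproof}

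For locating a PU, the price does not saturate.

\begin{theorem}\label{T4}
Let $N\to\infty$ and $K_2\le N^{1-c}$ for a fixed $c>0$. For any sequence of $\gamma>0$,
\[
M_{\rm loc}\ge(2-o(1))\,\Xi(\beta)/\gamma .
\]
If also $\gamma\to0$ and $K_2\ln N=o(\gamma N)$, then $M_{\rm loc}\sim2\,\Xi(\beta)/\gamma$.
\end{theorem}
\begin{IEEEproof}See Appendix \ref{apG}.\end{IEEEproof}

\begin{remark}
An $\ell_2$-sampler outputs each index $i$ of any input $\mathbf s$ with probability at least a constant times $s_i^2/\|\mathbf s\|^2$. For $\gamma=1$ and $K\le\sqrt N$, it therefore locates a PU with probability bounded away from zero. By Theorem \ref{T4}, a sampler based on a real linear sketch needs $\Omega(\ln^2N)$ rows. This matches the number of counters in \cite{JST,JW}. It is a bound on measurements, not on bits.
\end{remark}

Unequal column norms are essential. Call $\D$ an equal-norm tight frame if $\D\D^T$ is a positive multiple of $\I$ and all columns have the same norm.

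\begin{corollary}\label{cor}
Let $\gamma\to0$, $K\ge1/\gamma$ and $K=o(N^{2/3})$. An uncalibrated detector for $\mathcal F(K,K)$ whose matrix is always an equal-norm tight frame needs $M=\Omega(K^{2/3}\gamma^{-4/3})$.
\end{corollary}
\begin{IEEEproof}See Appendix \ref{apB}.\end{IEEEproof}

\subsection{Weighted Blind Sensing Algorithm}
A \emph{profile} is a sequence $1\ge u_1\ge\dots\ge u_{K'}>0$. Put $n_k=\lceil u_kN\rceil$, and give position $j\in\{1,\dots,N\}$ the \emph{level} $k(j)=\#\{k:j\le n_k\}$. A uniformly random permutation $\pi$ assigns positions to bands. An occupied band $i$ is \emph{exposed} if $k(\pi(i))\,x_i^2\ge\|\x\|^2$.

\begin{lemma}\label{profile}
Fix $b_0,\eta\in(0,1)$ and let $K_2=o(N)$. For either class there is a profile with $K'=O(K_2)$ and $u_k=O(1/k)$ such that:

(a) $1-b_0\le\sum_ku_k\le(1+\eta+o(1))\Psi(b_0)$. If $K_2\le N^{1-c}$, also $\sum_ku_k\ln(N/k)\le(1+\eta+o(1))\Xi(b_0)$.

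(b) For each spectrum in the class, the probability that no band is exposed is at most $b_0$, and the expected number of exposed bands is $O(1)$.
\end{lemma}
\begin{IEEEproof}See Appendix \ref{apC}.\end{IEEEproof}

Algorithm \ref{alg} attains the limit in Theorem \ref{T1}. Let $\bar\D$ consist of the normalized nonzero columns of its matrix. These are signed coordinate vectors, so the statistic in step 5 equals $\|\bar\D^T\y\|_\infty/\|\y\|$. This is the blind stopping statistic of \cite{Chen,Lu}, evaluated before the first iteration. The coin in step 6 only uses up the permitted false alarm probability.

\begin{algorithm}[ht]
\caption{Weighted blind detection}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $N,\gamma,K_1,K_2$ and parameters $b_0,\eta,\alpha_0$.
\STATE Take the profile of Lemma \ref{profile}. Set $W=\sum_jk(j)$, $\lambda'=\ln(\Lambda/\gamma)$ and $M=\lceil2(1+5\eta)^2\lambda'W/(\gamma N)\rceil$.
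\STATE Put the positions one by one into $M$ groups, always choosing a group of least total level. Let $W_m$ be the total level of group $m$.
\STATE Draw $\pi$ and independent fair signs $\xi_i$. Set $D_{mi}=\xi_i\sqrt{k(\pi(i))/W_m}$ if $\pi(i)$ is in group $m$, and $D_{mi}=0$ otherwise.
\STATE Acquire $\y$.
\STATE If $\|\y\|_\infty/\|\y\|>(1+\eta)\sqrt{2\lambda'/M}$, return ``occupied''.
\STATE Otherwise return ``occupied'' with probability $\alpha_0$, and ``idle'' with probability $1-\alpha_0$.
\end{algorithmic}
\end{algorithm}

\section{Comparison of the Theoretical Results}
Table \ref{tab} compares an SU that knows $\sigma$ and faces exactly $K$ equal PUs with one that knows only the upper bound $K$ and faces arbitrary amplitudes. The entries follow from the theorems. No simulations are reported, and no rate of convergence is claimed.

\begin{table}[ht]
\centering
\caption{Least number of measurements as $K\to\infty$, with $m=\ln((1-\alpha)/\beta)$. The first two rows assume the conditions of Theorem \ref{T1}, and the third assumes all conditions of Theorem \ref{T4}.}\label{tab}
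\begin{tabular}{lll}
\toprule
Task & Informed, $\mathcal F(K,K)$ & Blind, $\mathcal G(K)$\\
\midrule
Detection & $\sim2m\lambda/\gamma$ & $\sim2m\lambda\ln K/\gamma$\\
Adaptive detection & $\asymp1/\gamma$ & $\asymp\ln K/\gamma$\\
Locating one PU & $\sim2\ln(1/\beta)\ln(N/K)/\gamma$ & $\sim\ln(1/\beta)\,[\ln^2N-\ln^2(N/K)]/\gamma$\\
\bottomrule
\end{tabular}
\end{table}

For example, let $K=N^{1/2}$ and $\gamma=N^{-1/8}$. Blind detection needs $N^{1/8+o(1)}$ measurements. The energy detector of Appendix \ref{apE} uses order $N^{1/4}$. Any uncalibrated receiver behind an equal-norm tight frame needs at least order $N^{1/2}$.

\section{Conclusion}
For sparse spectra in white Gaussian noise at low SNR, we determined the order of the number of measurements needed for blind detection, with and without adaptivity. We found the leading constant for nonadaptive detection in two regimes, and for locating one PU. Unknown sparsity has an unavoidable logarithmic price, until energy detection takes over. The constants between the two regimes and for adaptive sampling remain open, as does the case of spectra too dense for \eqref{A}. Recovery of the whole support is not treated here.

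\appendices
\section{Proof of Lemma \ref{frame}}\label{apA}
Let $Z_i=\D_i^T\g/\|\D_i\|$, $c_{ij}=\E Z_iZ_j$ and $t_i=(\E h_i(Z)^2)^{1/2}/\|\D_i\|^2$. By Mehler's formula, the orthonormal Hermite polynomials satisfy $\E H_n(Z_i)H_{n'}(Z_j)=c_{ij}^n\one\{n=n'\}$. The expansion of $h_i$ contains only degrees $n\ge2$. The Cauchy--Schwarz inequality thus gives
\[
\E h_i(Z_i)h_j(Z_j)\le t_it_j(\D_i^T\D_j)^2\le\tfrac12(t_i^2+t_j^2)(\D_i^T\D_j)^2 .
\]
Sum over $i,j$ and use $\sum_j(\D_i^T\D_j)^2\le\|\D_i\|^2$.\hfill\IEEEQED

\section{Proofs of Lemma \ref{main} and Corollary \ref{cor}}\label{apB}
\emph{1) One band.} With a fair sign, the density of $\g\pm a\D_i$ relative to that of $\g$ is
\[
L_i=e^{-\rho_i/2}\cosh(a\D_i^T\g).
\]
It is even, with $\E L_i=1$ and $\E(L_i-1)^2=\cosh\rho_i-1$. The latter is at most $\rho_i^2$ when $\rho_i\le1$.

Let $\nu>0$, $B=e^{(1-\varepsilon)\nu}$ and $\rho_i\le2(1-2\varepsilon)\nu$. Convexity and a change of measure give
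\begin{equation}\label{tail}
\E(L_i-B)_+\le\E\big(e^{\sqrt{\rho_i}Z-\rho_i/2}-B\big)_+\le\PP\{\sqrt{\rho_i}Z+\rho_i/2>\ln B\}\le e^{-\varepsilon^2\nu/4}.
\end{equation}

\emph{2) Sums of bands.} For $I\subseteq F$, Lemma \ref{frame} gives
\begin{equation}\label{sumF}
\E\Big|\sum_I(L_i-1)\Big|\le a^2\sqrt M=\frac NK\gamma\sqrt M .
\end{equation}
For $I\subseteq H$, take $\nu=\lambda$, write $L_i=\min(L_i,B)+(L_i-B)_+$, and center both parts. The first has variance at most $B$. Since $\rho_i>1$, we have $\|\D_i\|^{-2}\le a^4\|\D_i\|^2$ and $|H|\le a^2E_H$. Lemma \ref{frame} and \eqref{tail} give
\begin{equation}\label{sumH}
\E\Big|\sum_I(L_i-1)\Big|\le a^2\sqrt{BE_H}+2a^2E_H\gamma^{\varepsilon^2/4}=\frac NK\Delta .
\end{equation}

\emph{3) Part (a).} Draw the occupied bands $i_1,\dots,i_K$ in order, without replacement. Let $\mathbf v_j=\pm a\D_{i_j}$ be their contributions, and let
\[
R_j=\E[\one\{S\cap V=\emptyset\}A(\g+\mathbf v_1+\dots+\mathbf v_j)].
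\]
Given $i_1,\dots,i_j\notin V$, the probability that the later bands avoid $V$ does not depend on which bands were drawn. Condition on the first $j-1$ bands and signs, and let $I$ be the set of unused bands outside $V$. There are $N-j+1\ge N/2$ unused bands, so
\[
|R_j-R_{j-1}|\le\frac2N\max_{I\subseteq F\cup H}\E\Big|\sum_I(L_i-1)\Big|\le\frac2K(\gamma\sqrt M+\Delta).
\]
Summing over $j$ proves (a).

\emph{4) Part (b).} We may assume $\gamma\sqrt M\le K/2$, since otherwise the bound exceeds one. Replace $\mathbf v_j$ by zero when $i_j\in V$. This changes $\y$ with probability at most $K|V|/N$. Next replace $\mathbf v_K,\dots,\mathbf v_1$, one at a time, by independent $\cN(\mathbf0,\mathbf C)$ vectors, where $\mathbf C=(\gamma/K)\boldsymbol\Sigma$. Note that $\|\mathbf C\|_F\le\gamma\sqrt M/K\le1/2$.

For symmetric $\mathbf X$, put $q_{\mathbf X}=(\g^T\mathbf X\g-{\rm tr}\,\mathbf X)/2$, so that $\E q_{\mathbf X}^2=\|\mathbf X\|_F^2/2$. Write the relative density of $\cN(\mathbf0,\I+\mathbf C)$ as $1+q_{\mathbf C}+R$. Direct integration and $\det(\I-\mathbf C^2)\ge1-\|\mathbf C\|_F^2$ give
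\[
\E R^2=\det(\I-\mathbf C^2)^{-1/2}-1-\tfrac12\|\mathbf C\|_F^2\le\|\mathbf C\|_F^4 .
\]
Similarly, for $i\in F$ we have $L_i=1+q_{a^2\D_i\D_i^T}+h_i$, where $h_i$ is even and centered, and $\E h_i^2=\cosh\rho_i-1-\rho_i^2/2\le\rho_i^4$.

At step $j$, condition on the first $j-1$ bands and signs and on the Gaussian vectors already inserted. Let $n=N-j+1$, and let $I$ be the set of unused bands. After a common translation, the two relative densities differ by
\[
\frac1n\sum_{I\cap H}(L_i-1)+\frac1n\sum_{I\cap F}h_i+q_{\mathbf C_j-\mathbf C}-R,\qquad \mathbf C_j=\frac{a^2}n\sum_{I\cap F}\D_i\D_i^T .
\]
The first sum is bounded by \eqref{sumH}. By Lemma \ref{frame}, the second sum has second moment at most $a^4\sum_F\rho_i^2\|\D_i\|^2$. For the third term, $\mathbf C_j-\mathbf C=-(a^2/n)(\mathbf Y-\E\mathbf Y)$ with $\mathbf Y=\sum_{l<j}\one\{i_l\in F\}\D_{i_l}\D_{i_l}^T$. Sampling without replacement has no larger variance than sampling with replacement, so
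\[
\E\|\mathbf Y-\E\mathbf Y\|_F^2\le\frac KN\sum_F\|\D_i\|^4 .
\]
Add the $L^1$ norms over the $K$ steps, and use $Ka^2/n\le2\gamma$ and $K\|\mathbf C\|_F^2\le\gamma^2M/K$. This proves (b).

\emph{5) The corollary.} After scaling, $\D\D^T=\I$ and $\|\D_i\|^2=M/N$. Suppose $M\le cK^{2/3}\gamma^{-4/3}$ with $c\le1$. Then $\rho_i=\gamma M/K\le1$, so all bands are faint and $\boldsymbol\Sigma=\I$. The bound in (b) is
\[
2\gamma^2M^{3/2}/K+2\gamma M\sqrt K/N+4\gamma^2M/K\le2c^{3/2}+2K^{3/2}/N+4\gamma .
\]
But $\cN(\mathbf0,(1+\gamma)\I)$ is the law of an idle spectrum with $\sigma^2=1+\gamma$. Hence $1-\alpha-\beta\le2c^{3/2}+o(1)$, which is false for small $c$.\hfill\IEEEQED

\section{Proof of Lemma \ref{profile}}\label{apC}
Put $e_i=x_i^2/\|\x\|^2$ and $k_i=\lceil1/e_i\rceil$ for the occupied bands, and set $n_k=u_k=0$ for $k>K'$. Band $i$ is exposed exactly when $\pi(i)\le n_{k_i}$. The expected number of exposed bands is therefore at most $\sum_i(O(e_i)+1/N)=O(1)$.

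Reveal the positions in decreasing order of $n_{k_i}$. An earlier band that is not exposed takes none of the positions that would expose a later one. Hence
\[
\PP\{\text{no band is exposed}\}\le\prod_i(1-u_{k_i}).
\]

For $\mathcal F(K_1,K_2)$, take $K'=K_2$ and $u_k=1-b_0^{1/\max(k,K_1)}$. The product is $b_0$, and the two sums in (a) equal $\Psi(b_0)$ and $\Xi(b_0)$.

For $\mathcal G(K_2)$, fix an integer $J$ with $\theta=(1-1/J)^{-2}\le1+\eta$. Take $K'=JK_2$, $u_k=1$ for $k\le J$, and $u_k=1-b_0^{\theta/k}$ for $J<k\le K'$. If some $e_i\ge1/J$, the product is zero. Otherwise $1/k_i\ge(1-1/J)e_i$ for all $i$. The bands with $k_i>K'$ have $\sum e_i\le K_2/K'=1/J$. Thus $\theta\sum_{k_i\le K'}1/k_i\ge1$, and the product is at most $b_0$.

Finally, $1-b_0^{1/k}=\ln(1/b_0)/k+O(k^{-2})$. So the two sums in (a) are at most $\theta\Psi(b_0)+O(1)$ and $\theta\Xi(b_0)+O(\ln N)$. The remainders are negligible, because $K_2\to\infty$, $\Psi(b_0)\asymp\ln K_2$, and $\Xi(b_0)\asymp\ln K_2\ln N$ when $K_2\le N^{1-c}$.\hfill\IEEEQED

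\section{Proof of Theorem \ref{T1}}\label{apD}
Let $b=\beta/(1-\alpha)$. Concavity of $1-e^{-t}$ gives
\begin{equation}\label{conc}
1-b_2^{1/k}\ge\frac{\ln b_2}{\ln b_1}\big(1-b_1^{1/k}\big),\qquad0<b_1\le b_2<1 .
\end{equation}
Thus small changes of $b$ change $\Psi$ and $\Xi$ by factors uniformly close to one.

\emph{1) Converse for calibrated receivers.} We may assume $M\le2\Psi(b)\lambda/\gamma$. Then $\gamma M=\gamma^{-o(1)}$, so $\gamma\sqrt M+\Delta=o(1)$ uniformly in $\D$ and $K$. For every integer $k\ge1$, let $v_k$ be the fraction of bands with $\gamma N\|\D_i\|^2>\tau k$. This sequence is nonincreasing, and $v_K=|V|/N$. Counting band by band gives
\begin{equation}\label{budget}
\sum_{k\ge1}v_k\le\gamma M/\tau .
\end{equation}
With $\kappa=N/(N-K_2)\to1$, we have $\PP\{S\cap V=\emptyset\mid\D\}\ge(1-\kappa v_K)_+^K$.

Let $A_\D(\y)$ be the probability of answering ``idle'', and let $a_\D=\E_\g A_\D(\g)$. Then $\E a_\D\ge1-\alpha$. Put $\bar v_k=\E[a_\D v_k]/\E a_\D$. For $K_1\le K\le K_2$, Lemma \ref{main}(a) and Jensen's inequality give
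\[
\beta+o(1)\ge\E\big[a_\D(1-\kappa v_K)_+^K\big]\ge(1-\alpha)(1-\kappa\bar v_K)_+^K .
\]
By \eqref{conc}, $\bar v_K\ge(1-o(1))(1-b^{1/K})$ uniformly in $K$. Also $\bar v_k\ge\bar v_{K_1}$ for $k\le K_1$. Since $\bar v_k$ satisfies \eqref{budget}, we obtain $M\ge(1-o(1))\tau\Psi(b)/\gamma$. Let $\varepsilon\downarrow0$.

\emph{2) Achievability for uncalibrated receivers.} We analyze Algorithm \ref{alg} whenever $\Lambda\le1/\gamma$, so that $\lambda\le\lambda'\le2\lambda$. By scale invariance take $\sigma=1$. We have $W=\sum_kn_k\sim N\sum_ku_k$. The group levels differ by at most $K'$, and $K'=o(W/M)$ by \eqref{A}. Hence $W_m\sim W/M$ uniformly in $m$. The rows of $\D$ are orthonormal.

If $\x=\mathbf0$, then $\y$ is standard Gaussian. Since $M\to\infty$ and $\ln M\le(1+o(1))\lambda'$, the threshold is exceeded with probability $o(1)$.

Now let $\|\x\|^2=t^2\gamma N$ with $t\ge1$. An exposed band $i$ in group $m$ contributes to $y_m$ a term of magnitude at least
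\[
\|\x\|/\sqrt{W_m}\ge(1+4\eta)t\sqrt{2\lambda'}
\]
for small $\gamma$. Because of the random signs,
\begin{equation}\label{rest}
\E\big[(y_m-D_{mi}x_i)^2\mid\pi(i)\big]\le1+\|\x\|^2/(N-1)\le3t^2 .
\end{equation}
Apply Chebyshev's inequality and sum over $i$, using Lemma \ref{profile}(b). With probability $1-o(1)$, every exposed band has $|y_m|\ge(1+3\eta)t\sqrt{2\lambda'}$.

Moreover $\E\|\D\x\|^2=t^2\gamma M$, so $\|\y\|\le(1+\eta)t\sqrt M$ with probability $1-o(1)$. Since $1+3\eta>(1+\eta)^2$, the miss probability is at most $(1-\alpha_0)b_0+o(1)$, uniformly over the class.

Choose $\alpha_0<\alpha$ and $b_0<b$ with $(1-\alpha_0)b_0<\beta$. Here $b_0$ can be arbitrarily close to $b$, and $\eta$ is arbitrary. Lemma \ref{profile}(a) and \eqref{conc} yield
\begin{equation}\label{upper}
M_{\rm det}\le(2+o(1))\Psi(b)\lambda'/\gamma .
\end{equation}
When $\ln\Lambda=o(\lambda)$, we have $\lambda'\sim\lambda$.\hfill\IEEEQED

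\section{Proof of Theorem \ref{T2}}\label{apE}
\emph{1) Averaging over the sparsity.} Give $K=K_1$ the weight $1/\Lambda$, and each $K\in(K_1,K_2]$ the weight $1/(K\Lambda)$. Write $\langle\cdot\rangle$ for this average. Put $t_i=\gamma N\|\D_i\|^2$, so that $\rho_i=t_i/K$. For every $\D$,
\begin{equation}\label{avg}
\langle Kv_K\rangle\le\frac{\gamma M}{\tau\Lambda},\qquad
\langle E_H\rangle\le\frac{M(2+\ln\tau)}\Lambda,\qquad
\Big\langle\sum_F\rho_i^2\|\D_i\|^2\Big\rangle\le\frac{3M}\Lambda,\qquad
\Big\langle\frac1K\Big\rangle\le\frac2\Lambda .
\end{equation}
The first bound follows from \eqref{budget}. The second uses $\sum_{t_i/\tau\le k<t_i}1/k\le1+\ln\tau$, and the third uses $\sum_{k\ge t_i}t_i^2/k^3\le3/2$.

If $M=O(\Lambda\lambda/\gamma)$, then $\langle\gamma E_H\rangle=O(\lambda^2)$, and hence $\langle\Delta\rangle=o(1)$. Lemma \ref{main}(a) now gives
\[
1-\alpha-\beta\le\gamma M/(\tau\Lambda)+2\gamma\sqrt M+o(1).
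\]
This proves the lower bound on the order.

\emph{2) Sharp converses.} Let $\Lambda\gamma\lambda\to\infty$ and $M=O(\gamma^{-2})$. Then $\Lambda\to\infty$ and $\gamma M/\Lambda=o(\lambda)$. By \eqref{avg} and $\sum_i\|\D_i\|^4\le M$, the bound in Lemma \ref{main}(b) has average $o(1)$, uniformly in $\D$. So we may replace each alternative by $\cN(\mathbf0,\I+\gamma\boldsymbol\Sigma)$, where $\mathbf0\preceq\boldsymbol\Sigma\preceq\I$.

Compare this law with an idle spectrum of noise variance $\sigma_0^2$. Take $\sigma_0^2=1$ for a calibrated receiver and $\sigma_0^2=1+\gamma/2$ for an uncalibrated one. The eigenvalues of $(\I+\gamma\boldsymbol\Sigma)/\sigma_0^2$ are $1+\delta_m$, with $|\delta_m|\le\gamma$ and $|\delta_m|\le\gamma/2$, respectively. Put $\omega^2=\frac12\sum_m\delta_m^2$. Then $\omega\le\bar\omega$, where $\bar\omega=\gamma\sqrt{M/2}$ and $\bar\omega=\gamma\sqrt{M/8}$, respectively.

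Since $\sum_m|\delta_m|^3\to0$, the log-likelihood ratio under the two hypotheses is
\[
\tfrac12\sum_m\delta_m(Z_m^2-1)\mp\tfrac12\omega^2+o_\PP(1).
\]
By Lyapunov's central limit theorem and the Neyman--Pearson lemma, a test with false alarm probability $\alpha'$ has miss probability at least $Q(\bar\omega-Q^{-1}(\alpha'))-o(1)$. This is uniform, since it holds along every subsequence on which $\omega$, $\bar\omega$ and $\alpha'$ converge. The bound is convex and decreasing in $\alpha'$. Averaging over $\D$ and $K$ gives $\beta\ge Q(\bar\omega-Q^{-1}(\alpha))-o(1)$. Hence $\bar\omega\ge z-o(1)$, which gives both constants.

\emph{3) Achievability.} If $\Lambda\le1/(\gamma\lambda)$, use \eqref{upper}. Otherwise $N\ge e^{\Lambda-1}$ implies $\gamma^{-2}=o(N)$, and we use energy detection. Fix $\eta>0$, put $z'=Q^{-1}(\alpha)+\eta z/2$, and take $\sigma=1$ in the analysis.

A calibrated receiver projects on a uniformly random subspace of dimension $n=\lceil2(1+\eta)^2z^2/\gamma^2\rceil$. Given the subspace, the output energy $T_1$ is noncentral $\chi^2_n$. Its noncentrality is at least $(1-o_\PP(1))\gamma n$, and its law is stochastically increasing in this parameter. By the central limit theorem, the test $T_1>n+z'\sqrt{2n}$ has limiting errors at most $Q(z')<\alpha$ and $Q((1+\eta)z-z')<\beta$.

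An uncalibrated receiver takes $n=\lceil4(1+\eta)^2z^2/\gamma^2\rceil$. It reads $n$ randomly chosen bands individually, and forms $T_1$ from a uniformly random $n$-dimensional subspace of the other coordinates. The chosen bands carry an expected fraction $n/N=o(1)$ of the signal energy, so the bound on the noncentrality is unchanged.

By \eqref{A}, there is an integer $r$ with $nK_2/N=o(r)$ and $r=o(\gamma n/\lambda)$. Let $T_0$ be the sum of the $n-r$ smallest squared readings. With probability $1-o(1)$, at most $r$ of the chosen bands are occupied. Then $T_0$ differs from the total noise energy of the chosen bands by at most $2r$ times its largest term, which is $O_\PP(r\lambda)=o_\PP(\gamma n)$. This noise energy is $\chi_n^2$ and is independent of $T_1$. The scale-invariant test $T_1/T_0>1+2z'/\sqrt n$ therefore has the same limiting error bounds. It uses $2n$ measurements. Let $\eta\downarrow0$.\hfill\IEEEQED

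\section{Proof of Theorem \ref{T3}}\label{apF}
Steps 1--5 prove the converse with $\sigma=1$. There $C$ is an absolute constant, and we assume $M\le\gamma^{-2}$. Steps 2--4 hold conditionally on the internal randomness of the scheme.

\emph{1) Halting.} By Gram--Schmidt, the rows $\mathbf d_m$ may be taken orthogonal, each of norm one or zero. Each is determined by the past. We may write $y_m=\mathbf d_m^T\x+g_m$ with independent standard Gaussian $g_m$, where a zero row returns dummy noise. Given $K$, put
\[
\rho_{i,m}=a^2\sum_{l\le m}d_{l,i}^2,\qquad \ell_m=\frac KN\sum_i\min(\rho_{i,m},1)^2 .
\]
Both are known before measurement $m$. Since $\sum_{k\ge1}\min(t/k,1)^2\le2t$, every sequence of rows satisfies $\langle\ell_M\rangle\le2\gamma M/\Lambda$. When $\x=\mathbf0$, the law of the rows does not depend on $K$. Thus, for fixed $\varepsilon\in(0,1)$, some $K\in[K_1,K_2]$ satisfies
\begin{equation}\label{halt}
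\PP_{\x=\mathbf0}\{\ell_M>\varepsilon\}\le2\gamma M/(\varepsilon\Lambda).
\end{equation}
Fix this $K$. Halt the scheme by using zero rows from the first time at which $\ell_m$ would exceed $\varepsilon$. From now on all quantities refer to the halted scheme, so $\ell_M\le\varepsilon$ always.

\emph{2) Replacement.} Call band $i$ \emph{loud} at time $m$ if $\rho_{i,m}>1$. At most $\varepsilon N/K$ bands ever become loud. Put $c_{m,i}=a\,d_{m,i}\one\{\rho_{i,m}\le1\}$. Let $i_l,\xi_l$ be the bands and signs of the random $K$-spectrum. In experiment $j$, the scheme is given the answers
\[
y_m=g_m+\sum_{l\le j}\xi_lc_{m,i_l}.
\]
Experiment $0$ is the idle case. Experiment $K$ coincides with the true alternative unless an occupied band becomes loud in it.

Condition on the first $j-1$ bands and signs, and work in experiment $j-1$. All sums and vectors below are indexed by the set $I$ of unused bands, and $|I|\ge N/2$. Define
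\[
X_{i,m}=\sum_{l\le m}c_{l,i}g_l,\quad r_{i,m}=\sum_{l\le m}c_{l,i}^2,\quad
L_{i,m}=e^{-r_{i,m}/2}\cosh X_{i,m},\quad U_{i,m}=e^{-r_{i,m}/2}\sinh X_{i,m}.
\]
Here $r_{i,m}\le\min(\rho_{i,m},1)$, and $L_{i,m}$ and $U_{i,m}$ are martingales in $m$. Given $i_j=i$, the likelihood ratio of experiment $j$ to experiment $j-1$ is $L_{i,M}$.

\emph{3) Moments.} Fix $i$, and write $v=2X_{i,M}^2$, $u=2r_{i,M}\le2$ and $h=\cosh(2X_{i,M})-1-v$. Then $h\ge v^2/6$. The martingale property gives $\E v=\E u$ and $\E[e^{-u}(1+v+h)]=1$. Moreover,
\[
e^{-u}(1+v+h)-1-v+u\ge e^{-2}h-uv\ge\tfrac12e^{-2}h-3e^2u^2 .
\]
The left side has mean zero, so $\E h\le C\,\E r_{i,M}^2$.

Now $U_{i,M}^2\le(v+h)/2$, and both $L_{i,M}$ and $U_{i,M}^2$ are at most $1+v+h\le5/2+2h$. Since $\sum_ir_{i,M}\le a^2M$ and $\sum_ir_{i,M}^2\le\varepsilon N/K$, we obtain
\begin{equation}\label{mom}
\E\|\U_M\|^2\le Ca^2M,\qquad \E\sum_{i\text{ loud at }M}(L_{i,M}+U_{i,M}^2)\le C\varepsilon N/K .
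\end{equation}

\emph{4) Variance of the likelihood ratio.} Abbreviate $c_i=c_{m,i}$, $L_i=L_{i,m-1}$ and $U_i=U_{i,m-1}$. The $m$-th increment of $\sum_iL_{i,m}$ has conditional variance
\begin{equation}\label{inc}
\sum_{i,i'}\big[L_iL_{i'}(\cosh(c_ic_{i'})-1)+U_iU_{i'}\sinh(c_ic_{i'})\big]
\le\Big(\sum_ic_iU_i\Big)^2+2a^2\sum_ic_i^2L_i^2 .
\end{equation}
Here we used $|U_i|\le L_i$, the bounds $\cosh t-1\le t^2$ and $|\sinh t-t|\le t^2$ for $|t|\le1$, and the Cauchy--Schwarz inequality with $\sum_ic_i^2\le a^2$. The increment of $U_{i,m}$ has conditional variance $U_i^2(\cosh c_i^2-1)+L_i^2\sinh c_i^2\ge c_i^2L_i^2$. So the last terms in \eqref{inc} have expected sum at most $2a^2\E\|\U_M\|^2$.

A coordinate of $\U_m$ stays constant once its band is loud. Hence
\[
\sum_ic_iU_i=a\,\mathbf d_m^T\U_{m-1}-a\,\mathbf d_m^T\U_m^\sharp,
\]
where $\U_m^\sharp$ is the restriction of $\U_M$ to the bands loud at time $m$. We bound the two parts separately.

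Let $\mathbf P_m$ project on the orthogonal complement of $\mathbf d_1,\dots,\mathbf d_m$. It is known before measurement $m$, so
\[
\E\|\mathbf P_m\U_m\|^2\le\E\|\mathbf P_{m-1}\U_{m-1}\|^2-\E(\mathbf d_m^T\U_{m-1})^2+\E\|\U_m-\U_{m-1}\|^2 .
\]
Summing, with $\U_0=\mathbf0$, gives $\sum_m\E(\mathbf d_m^T\U_{m-1})^2\le\E\|\U_M\|^2$.

For the second part we use the Rademacher--Menshov argument. Let $J=1+\lceil\log_2M\rceil$. For a dyadic time interval $T$, let $\U_T$ be the restriction of $\U_M$ to the bands that first become loud in $T$. Each $\U_m^\sharp$ is a sum of at most $J$ such vectors. The Cauchy--Schwarz and Bessel inequalities give
\[
\sum_m(\mathbf d_m^T\U_m^\sharp)^2\le J\sum_T\|\U_T\|^2\le J^2\|\U_M^\sharp\|^2 .
\]
Together with \eqref{mom}, these estimates show that ${\rm Var}(\sum_iL_{i,M})\le C(a^4M+a^2J^2N/K)$.

\emph{5) Conclusion of the converse.} The distance between experiments $j-1$ and $j$ is at most $|I|^{-1}$ times the square root of this bound. Summing over $j$, experiments $0$ and $K$ are within total variation $C(\gamma\sqrt M+J\sqrt\gamma)$, and $J\sqrt\gamma\to0$.

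By exchangeability and \eqref{mom} with $j=K$, an occupied band becomes loud in experiment $K$ with probability at most
\[
\frac K{|I|}\,\E\sum_{i\text{ loud at }M}L_{i,M}\le C\varepsilon .
\]
Consider the event that the scheme is never halted and answers ``idle''. It has probability at most $\beta$ under the alternative. Using \eqref{halt}, we obtain
\[
1-\alpha-\beta\le\frac{2\gamma M}{\varepsilon\Lambda}+C\varepsilon+C\gamma\sqrt M+o(1).
\]
A small fixed $\varepsilon$ gives $M=\Omega(\min\{\Lambda/\gamma,\gamma^{-2}\})$.

\emph{6) Achievability.} By Theorem \ref{T2}, we may assume $\Lambda\le1/\gamma$. First read $\lceil\lambda\rceil$ random bands. By \eqref{A}, with probability $1-o(1)$ none is occupied and their root mean square $\hat\sigma$ lies in $[0.9\sigma,1.1\sigma]$. Take $\sigma=1$ in the analysis.

Use a profile with $b_0=\beta/2$ and a large constant $s_0$. Put $s_q=2^qs_0$ and $M_0=\lceil2s_0W/(\gamma N)\rceil$. Let $d$ be the least integer with $s_d\ge40\lambda$. Form $M_02^d$ groups as in Algorithm \ref{alg}, and make them the leaves of $M_0$ binary trees of depth $d$. Each node has the unit row that step 3 of the algorithm assigns to the union of its leaves. By \eqref{A}, the leaves have asymptotically equal levels, so a node of depth $q$ has total level at most $\gamma N/s_q$.

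A node of depth $q$ \emph{passes} if its measurement exceeds $\hat\sigma\sqrt{s_q}/2$ in magnitude. Measure the roots, and measure both children of each measured node that passes. Answer ``occupied'' as soon as a leaf passes or more than $M_0$ nodes have passed. Otherwise answer ``idle''. This takes at most $3M_0+\lceil\lambda\rceil=O(\Lambda/\gamma)$ measurements.

If $\x=\mathbf0$, a node exceeds $0.45\sqrt{s_q}$ with probability at most $2e^{-s_q/10}$. For large $s_0$, the expected number of such nodes is at most $\alpha M_0/2$. The expected number of such leaves is $O(\lambda\gamma^2)$. By Markov's inequality, the false alarm probability is at most $\alpha/2+o(1)$.

If $\|\x\|^2=t^2\gamma N$, an exposed band contributes at least $t\sqrt{s_q}$ to its node of depth $q$. By \eqref{rest}, the remainder exceeds $0.45t\sqrt{s_q}$ with conditional probability at most $15/s_q$. Sum over depths and exposed bands. The miss probability is at most $\beta/2+O(1/s_0)+o(1)$, which is below $\beta$ for large $s_0$.\hfill\IEEEQED

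\section{Proof of Theorem \ref{T4}}\label{apG}
Let $\Gamma(k)=\sum_{j\le k}\ln(N/j)$, so that $k\ln(N/k)\le\Gamma(k)\le k\ln(eN/k)$.

\emph{1) Converse.} We may assume $\gamma M\le2\Xi(\beta)=O(\ln^2N)$. Fix $\varepsilon\in(0,1/4)$, and redefine
\[
V_k=\{i:\gamma N\|\D_i\|^2>2(1-3\varepsilon)\Gamma(k)\},\qquad v_k=|V_k|/N .
\]
Counting band by band gives
\begin{equation}\label{budget2}
\sum_{k\le K_2}v_k\ln(N/k)\le\frac{\gamma M}{2(1-3\varepsilon)} .
\end{equation}

Use the random $K$-spectrum, and put $\nu=\ln(N/K)\ge c\ln N$ and $B=e^{(1-\varepsilon)\nu}$. For large $N$, every $i\notin V_K$ has $\rho_i\le2(1-2\varepsilon)\nu$ and
\[
\E(L_i-B)_+\le\rho_ie^{-\varepsilon^2\nu/4}.
\]
For $\rho_i>1$ this is \eqref{tail}. For $\rho_i\le1$ it follows from $(L_i-B)_+\le(L_i-1)^2/(B-1)$.

Condition on $K-1$ of the occupied bands and their signs. Let $p_i(\g)$ be the probability that the receiver outputs $i$ when it observes their contribution plus $\g$. Then $\sum_ip_i\le1$. By exchangeability, with the sum over unused bands outside $V_K$,
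\[
\PP\{\text{output}\in S\setminus V_K\}\le\frac{2K}N\E\sum_iL_ip_i\le\frac{2K}N\Big(B+e^{-\varepsilon^2\nu/4}a^2M\Big)
=2e^{-\varepsilon\nu}+2\gamma Me^{-\varepsilon^2\nu/4}=o(1).
\]
Hence $\beta+o(1)\ge\PP\{S\cap V_K=\emptyset\}\ge(1-\kappa\,\E v_K)_+^K$. As in Appendix \ref{apD}, it follows that
\[
\E v_k\ge(1-o(1))\big(1-\beta^{1/\max(k,K_1)}\big)
\]
uniformly for $k\le K_2$. Insert this in \eqref{budget2}, and let $\varepsilon\downarrow0$.

\emph{2) Achievability.} Take a profile with $b_0<\beta$. For a band $i$ of level $k=k(\pi(i))\ge1$, put $\omega_i^2=k\ln(N/k)$ and $\theta_i^2=2\ln(N/k)$. Bands of level zero get $\omega_i=0$ and are never output. The sum $W'=\sum_i\omega_i^2$ does not depend on $\pi$, is at least a constant times $N$, and satisfies
\[
W'\le\sum_j\Gamma(k(j))=\sum_kn_k\ln(N/k)\le(1+\eta+o(1))N\,\Xi(b_0).
\]
Let $M=\lceil2(1+3\eta)^2W'/(\gamma N)\rceil$ and $\D_i=\omega_i\mathbf G_i$, with independent standard Gaussian $\mathbf G_i\in\mathbb R^M$. Output any band for which $T_i=\mathbf G_i^T\y/\|\y\|$ satisfies $|T_i|>(1+2\eta)\theta_i$. This rule is scale invariant, so let $\sigma=1$ and $\|\x\|^2=t^2\gamma N$.

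Put $f_i=\omega_i(x_i+w_i)$. Gaussian conditioning on $\y=\sum_if_i\mathbf G_i$ gives
\[
T_i=\chi f_i/\|\mathbf f\|+Z_i .
\]
Here $\chi=\|\y\|/\|\mathbf f\|=(1+o_\PP(1))\sqrt M$. Given $\pi$, $\mathbf w$ and $\y$, each $Z_i$ is a centered Gaussian of variance at most one. By assumption,
\[
M\max_i\omega_i^2/W'=O\big(K_2\ln N/(\gamma N)\big)=o(1).
\]
So $\sum_i\omega_i^2w_i^2=(1+o_\PP(1))W'$. The occupied bands contribute at most $K_2W'/N$ to the mean of this sum, and $\E\sum_i\omega_i^2x_i^2=t^2\gamma W'$. Therefore
\[
(1-o_\PP(1))\sqrt{W'}\le\|\mathbf f\|\le(1+o_\PP(1))\,t\sqrt{W'} .
\]

On an event of probability $1-o(1)$, all vacant bands thus satisfy $|T_i|\le o(1)|w_i|+|Z_i|$. Such a band crosses its threshold only if $|w_i|$ or $|Z_i|$ exceeds $(1+\eta)\theta_i$. At level $k$ this has probability at most $4(k/N)^{1+\eta}$. Since $u_k=O(1/k)$, we have $k(j)/N\le\min\{O(1/j),K'/N\}$. The sum of these probabilities is $O((K'/N)^\eta)=o(1)$.

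With probability at least $1-b_0$, some band is exposed. Let $i$ be the first one, a choice that depends only on $\pi$. Then $x_i^2\ge\gamma N/K'\to\infty$, so $|f_i|\ge(1-o_\PP(1))\,t\,\theta_i\sqrt{\gamma N/2}$. Since $\theta_i\to\infty$, it follows that $|T_i|\ge(1+3\eta-o_\PP(1))\theta_i$. The rule therefore outputs an occupied band with probability at least $1-b_0-o(1)$. Let $b_0\uparrow\beta$ and $\eta\downarrow0$, and use \eqref{conc}.\hfill\IEEEQED

\begin{thebibliography}{99}
\bibitem{TS} R. Tandra and A. Sahai, ``SNR walls for signal detection,'' \emph{IEEE J. Sel. Topics Signal Process.}, vol. 2, no. 1, 2008.
\bibitem{Chen} S. Chen, Z. Cheng, C. Liu, and F. Xi, ``A blind stopping condition for orthogonal matching pursuit with applications to compressive sensing radar,'' \emph{Signal Process.}, vol. 165, 2019.
\bibitem{Lu} L. Lu, W. Xu, Y. Wang, and Z. Tian, ``Blind orthogonal least squares based compressive spectrum sensing,'' arXiv:2204.05086, 2022.
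\bibitem{WTF} Y. Wang, Z. Tian, and C. Feng, ``Sparsity order estimation and its application in compressive spectrum sensing for cognitive radios,'' \emph{IEEE Trans. Wireless Commun.}, vol. 11, no. 6, 2012.
\bibitem{Lopes} M. E. Lopes, ``Estimating unknown sparsity in compressed sensing,'' arXiv:1204.4227, 2012.
\bibitem{DJ} D. Donoho and J. Jin, ``Higher criticism for detecting sparse heterogeneous mixtures,'' \emph{Ann. Statist.}, vol. 32, no. 3, 2004.
\bibitem{ITV} Y. I. Ingster, A. B. Tsybakov, and N. Verzelen, ``Detection boundary in sparse regression,'' \emph{Electron. J. Statist.}, vol. 4, 2010.
\bibitem{ACP} E. Arias-Castro, E. J. Cand\`es, and Y. Plan, ``Global testing under sparse alternatives: ANOVA, multiple comparisons and the higher criticism,'' \emph{Ann. Statist.}, vol. 39, no. 5, 2011.
\bibitem{ZPC} R. Zahedi, A. Pezeshki, and E. K. P. Chong, ``Measurement design for detecting sparse signals,'' arXiv:1107.1824, 2011.
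\bibitem{AC} E. Arias-Castro, ``Detecting a vector based on linear measurements,'' arXiv:1112.6235, 2011.
\bibitem{AE} E. Arias-Castro and Y. C. Eldar, ``Noise folding in compressed sensing,'' \emph{IEEE Signal Process. Lett.}, vol. 18, no. 8, 2011.
\bibitem{ANPW} A. Andoni, H. L. Nguyen, Y. Polyanskiy, and Y. Wu, ``Tight lower bound for linear sketches of moments,'' in \emph{Proc. ICALP}, 2013.
\bibitem{PW} E. Price and D. P. Woodruff, ``$(1+\epsilon)$-approximate sparse recovery,'' in \emph{Proc. FOCS}, 2011.
\bibitem{CCF} M. Charikar, K. Chen, and M. Farach-Colton, ``Finding frequent items in data streams,'' in \emph{Proc. ICALP}, 2002.
\bibitem{IW} P. Indyk and D. P. Woodruff, ``Optimal approximations of the frequency moments of data streams,'' in \emph{Proc. STOC}, 2005.
\bibitem{AKO} A. Andoni, R. Krauthgamer, and K. Onak, ``Streaming algorithms via precision sampling,'' in \emph{Proc. FOCS}, 2011.
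\bibitem{JST} H. Jowhari, M. Sa\u{g}lam, and G. Tardos, ``Tight bounds for $L_p$ samplers, finding duplicates in streams, and related problems,'' in \emph{Proc. PODS}, 2011.
\bibitem{HCN} J. Haupt, R. M. Castro, and R. Nowak, ``Distilled sensing: Adaptive sampling for sparse detection and estimation,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, no. 9, 2011.
\bibitem{Bsh} N. H. Bshouty, ``Lower bound for non-adaptive estimation of the number of defective items,'' in \emph{Proc. ISAAC}, 2019.
\bibitem{JW} R. Jayaram and D. P. Woodruff, ``Perfect $L_p$ sampling in a data stream,'' in \emph{Proc. FOCS}, 2018.
\end{thebibliography}
\end{document}
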